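# A SHORT PROOF OF LOCAL CONVERGENCE FOR THE SECANT METHOD UNDER HÖLDER CONTINUOUS DIVIDED DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros obtained a radius of convergence, an error estimate and a uniqueness ball for the secant method at a simple zero of a differentiable operator between Banach spaces, under Hölder and center-Hölder conditions on the divided differences. We give a short, self-contained proof of this theorem with the same hypotheses and constants. One inequality for a single step shows at once that the iterates exist, converge and satisfy the error estimate. For every Hölder exponent, an example in which the two Hölder constants agree shows that the error estimate fails with any larger radius.

*Mathematics Subject Classification.* 65J15, 47J25.

*Key words and phrases.* Secant method, Banach space, divided difference, Hölder continuity, radius of convergence.

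## 1. Introduction

Let $X,Y$ be Banach spaces, let $D\subseteq X$ be convex, and let $F:D\to Y$ be Fréchet differentiable. A solution $x^*$ of

$$F(x)=0 \tag{1}$$

can be approximated by the secant method

$$x_{n+1}=x_n-[x_{n-1},x_n;F]^{-1}F(x_n),\qquad n\ge0,\quad x_{-1},x_0\in D. \tag{2}$$

The divided differences $[x,y;F]$ are given bounded linear operators from $X$ to $Y$ such that

$$[x,y;F](x-y)=F(x)-F(y). \tag{3}$$

As usual, $[x,x;F]$ means $F'(x)$.

Suppose that the zero $x^*$ is simple, that is, $F'(x^*)$ has a bounded inverse, and fix $p\in(0,1]$. Ren and Wu [6] studied (2) under the Hölder condition

$$\big\|F'(x^*)^{-1}([x,y;F]-F'(z))\big\|\le\ell\,(\|x-z\|^p+\|y-z\|^p). \tag{4}$$

Argyros [1, Theorem 1] refined their result by also using the center-Hölder condition

$$\big\|F'(x^*)^{-1}([x,y;F]-F'(x^*))\big\|\le\ell_0\,(\|x-x^*\|^p+\|y-x^*\|^p). \tag{5}$$

Here $\ell,\ell_0>0$, and both conditions are required for all $x,y,z\in D$ with $x\ne y$. They extend to $x=y$ in the interior of $D$, because (4) with $z=x$ gives $[x,y;F]\to F'(x)$ as $y\to x$. In particular, (4) makes $F'$ continuous there. Related local results appear in [2], [4], and semilocal ones in [3], [5].

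The proof in [1] has several stages. It shows by induction that the iterates stay in a ball, and then that the errors decrease. It next derives a nonlinear inequality among three consecutive errors and introduces a rescaled error sequence. For the analysis of that sequence, which yields the error estimate, it refers to [6, p. 288].

We keep the two standard tools of [1]: the Neumann series, and integration of $F'$ along the segment from $x^*$ to the current iterate. The simplification is to estimate a secant step on every smaller concentric ball, while keeping the bound for the inverse fixed. The resulting estimate is a pure power of the radius, and so:

(a) one induction gives existence of the iterates, invariance of the ball, convergence and the error estimate;

(b) the separate monotonicity step, the three-error inequality and the argument borrowed from [6] are no longer needed.

## 2. Local convergence of method (2)

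We write $U(x,\rho)$ for the open ball with center $x$ and radius $\rho$. The following is Theorem 1 of [1].

**Theorem 1.** *Let $x^*\in D$ be a simple zero of $F$. Assume (4), (5) and*

$$U:=U\big(x^*,\ell_0^{-1/p}\big)\subseteq D,$$

*and put*

$$r=\left\{\frac{1+p}{2[\ell_0(1+p)+2^p\ell]}\right\}^{1/p}. \tag{6}$$

*Then $x^*$ is the only zero of $F$ in $U$. For all $x_{-1},x_0\in U(x^*,r)$, the sequence (2) is well defined, stays in $U(x^*,r)$ and converges to $x^*$. For every $n\ge -1$,*

$$\|x_n-x^*\|\le r\,\theta^{(1+p)^{\lfloor (n+1)/2\rfloor}},\qquad \theta=\frac{\max\{\|x_{-1}-x^*\|,\|x_0-x^*\|\}}{r}. \tag{7}$$

*Proof.* Translate $x^*$ to the origin, and multiply $F$ and its divided differences by $F'(x^*)^{-1}$. This preserves (2)–(5), so we may assume $x^*=0$ and $F'(0)=I$. Put

$$c=\ell\int_0^1\big[(1+t)^p+(1-t)^p\big]\,dt=\frac{2^{1+p}\ell}{1+p}.$$

Then (6) reads $(2\ell_0+c)r^p=1$. In particular, $U(0,r)\subseteq U$.

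Let $0\le s<1$, let $\|u\|,\|v\|\le rs$, and write $A=[u,v;F]$. By (5),

$$\|A-I\|\le2\ell_0r^p=1-cr^p,$$

so the Neumann series shows that $A$ is invertible and $\|A^{-1}\|\le1/(cr^p)$. For $t\in[0,1]$ we have $\|u-tv\|\le(1+t)rs$ and $\|v-tv\|\le(1-t)rs$. Hence (4) gives

$$\|Av-F(v)\|=\left\|\int_0^1\big(A-F'(tv)\big)v\,dt\right\|\le c\,(rs)^p\|v\|. \tag{8}$$

Combining this with the bound for $A^{-1}$, we obtain

$$\|v-A^{-1}F(v)\|\le s^p\|v\|\le rs^{1+p}. \tag{9}$$

Since $rs^{1+p}\le rs$, we can apply (9) twice with the same $s$. Thus, if two consecutive iterates have norm at most $rs$, the next two exist and have norm at most $rs^{1+p}$. Starting from $s=\theta<1$, induction gives

$$\max\{\|x_{2k-1}\|,\|x_{2k}\|\}\le r\,\theta^{(1+p)^k}\qquad(k\ge0).$$

This is (7). Its right side is less than $r$ and tends to $0$.

Finally, if $y\in U$ and $y\neq0$, then (3) and (5) give

$$\|F(y)-y\|=\big\|([y,0;F]-I)y\big\|\le\ell_0\|y\|^{1+p}<\|y\|,$$

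so $F(y)\ne0$. □

**Remark 2.** (a) Inequality (9) also gives a better rate under the same hypotheses. Let $a_{-1}=a_0=1$ and $a_{n+1}=a_n+pa_{n-1}$. This sequence is nondecreasing, so induction using the first inequality in (9), with $s=\theta^{a_{n-1}}$, yields

$$\|x_n-x^*\|\le r\,\theta^{a_n}.$$

Moreover, $a_n\ge q^n$ for $q=(1+\sqrt{1+4p})/2$, because $q>1$ and $q^2=q+p$. The order $q$ is familiar from the semilocal theory (cf. [3], [5]). It exceeds the order $\sqrt{1+p}$ expressed by (7).

(b) One can avoid the integral by writing $F(v)=[v,0;F]v$, as is customary for nondifferentiable operators (cf. [4]). Condition (5) then gives (8) with $3\ell_0$ in place of $c$, and the same proof works with the radius $(5\ell_0)^{-1/p}$. This radius is at least $r$ only when $3\ell_0\le c$, so that variant does not prove Theorem 1 in general.

We close by showing that, for each $p$, the short argument loses nothing in the constant when $\ell_0=\ell$.

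**Example 3.** Let $X=Y=D=\mathbb R^2$ with the maximum norm. Fix $p\in(0,1]$, and choose $\ell_0=\ell$ so that $r=1$, that is, $1-2\ell=c$. For $\xi\in\mathbb R$, let $\tau=\tau(\xi)$ be the point of $[0,1]$ nearest to $\xi$. Define

$$g(\xi)=2-(1+\tau)^p-(1-\tau)^p,\qquad F(\xi,\eta)=\Big(\xi-\ell\int_0^\xi g(t)\,dt,\ \eta\Big).$$

Then $F(0)=0$ and $F'(0)=I$, and we take $x^*=0$.

The function $g$ is nondecreasing, and for $0\le t\le t'\le1$,

$$g(t')-g(t)\le(1-t)^p-(1-t')^p\le(t'-t)^p.$$

Hence $\|F'(x)-F'(z)\|\le\ell\|x-z\|^p$ for all $x,z$. Every point of the segment from $y$ to $x$ lies within $\max\{\|x-z\|,\|y-z\|\}$ of $z$. Therefore the operators

$$[x,y;F]=\int_0^1F'(y+t(x-y))\,dt$$

satisfy (3) and (4).

We change this choice at the single pair $u=(1,1)$, $v=(1,-1)$, by setting

$$[u,v;F]=[v,u;F]=A:=\operatorname{diag}(1-2\ell,\,1).$$

Identity (3) still holds, since $A(u-v)=(0,2)=F(u)-F(v)$. For $z=(\xi,\eta)$, the distances $\|u-z\|$ and $\|v-z\|$ are each at least $1-\tau$, and their sum is at least $2$. As $t\mapsto t^p$ is increasing and concave,

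$$\|A-F'(z)\|=\ell\big[(1+\tau)^p+(1-\tau)^p\big]\le\ell\,(\|u-z\|^p+\|v-z\|^p).$$

Thus (4) still holds, and (5) is its case $z=0$.

Now $F(v)=(1-2\ell+c,-1)=(2c,-1)$ and $A=\operatorname{diag}(c,1)$. Starting from $x_{-1}=u$ and $x_0=v$, we get $x_1=(-1,0)$, so

$$\|x_{-1}\|=\|x_0\|=\|x_1\|=1.$$

If Theorem 1 held with some $R>1$ in place of $r=1$, then (7) would give $\|x_1\|\le R^{-p}<1$, a contradiction. So the radius cannot be increased here while retaining (7). The example makes no claim about convergence without that estimate.

## References

[1] I. K. Argyros, *Local convergence of the secant method upper* [sic] *Hölder continuous divided differences*, East Asian Math. J. **24** (2008), no. 1, 21–25.

[2] I. K. Argyros and H. Ren, *On an improved local convergence analysis for the Secant method*, Numer. Algorithms **52** (2009), 257–271.

[3] M. A. Hernández and M. J. Rubio, *The Secant method and divided differences Hölder continuous*, Appl. Math. Comput. **124** (2001), 139–149.

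[4] M. A. Hernández-Verón and M. J. Rubio, *On the ball of convergence of secant-like methods for non-differentiable operators*, Appl. Math. Comput. **273** (2016), 506–512.

[5] I. Păvăloiu, *Remarks on the secant method for the solution of nonlinear operatorial equations*, Babeş-Bolyai University, Seminar on Mathematical Analysis, Preprint no. 7 (1991), 127–132.

[6] H. Ren and Q. Wu, *The convergence ball of the Secant method under Hölder continuous divided differences*, J. Comput. Appl. Math. **194** (2006), 284–293.
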